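# CONSISTENCY AND INCONSISTENCY OF SMALLEST-BALL ESTIMATORS OF THE MODE IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Let $X$ be a random element whose mode is defined through the probabilities of small balls. On the line, Sager (1975) proved that the shortest interval containing $r(n)$ of $n$ observations locates a separated mode if $r(n)/n\to0$ and $r(n)/\log n\to\infty$. We ask what happens when $X$ is a random function.

Suppose $X$ has a bounded, positive, continuous density with respect to a Gaussian measure on a separable Banach space, and that the Gaussian small-ball exponent satisfies a two-sided doubling condition. Under Sager's conditions on $r(n)$, the observation with the closest $r(n)$th neighbor is consistent in probability if and only if $\log r(n)/\log n\to1$. When $r(n)$ is a fractional power of $n$, its limit distributions are tempered versions of the law of $X$. For Brownian motion $W$ in $L^2[0,1]$ and $r(n)\sim n^{1/2}$, the limit is $(2^{1/3}-1)W$. If the center of the ball may instead range over the convex hull of the sample, fractional powers give strong consistency, and the minimax rate over Hölder classes with a growth condition at the mode.

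We also give an estimator, with the size of the ball chosen from the data, that is strongly consistent for every distribution with a separated modal set on any separable metric space.

*Key words and phrases.* Mode, consistency, functional data, Gaussian measure, small-ball probability.

## 1. Introduction

Venter (1967) estimated a univariate mode from the shortest interval containing $r=r(n)$ observations. Sager (1975) regarded the mode as the place where probability is most concentrated, and asked how little must be assumed about the distribution for this estimator to find it. His conditions on $r$ are equivalent to

$$r/n\to0,\qquad r/\log n\to\infty .\tag{1.1}$$

That view of the mode does not need Lebesgue measure, so the question makes sense for random functions.

Let $X_1,X_2,\dots$ be independent with law $\mu$ on a separable metric space. Write $B(x,t)$ for the open ball and put $Q(t)=\sup_x\mu(B(x,t))$.

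**DEFINITION 1.1.** A nonempty set $M$ is a *separated modal set* of $\mu$ if, for every $\delta>0$,
$$\limsup_{t\downarrow0}\ Q(t)^{-1}\sup\{\mu(B(x,t)):\operatorname{dist}(x,M)\ge\delta\}<1 .$$

For a finite peak on the line, Sager's standard conditions imply this property. Section 2 shows that the property alone permits strongly consistent estimation. Our main results concern nonrandom $r(n)$ and the following distributions.

**DEFINITION 1.2.** We say that $\mu$ satisfies the *Gaussian conditions* if $d\mu=e^{-\Phi}d\gamma$, where

(a) $\gamma$ is a centered Gaussian measure with full support on a separable Banach space $\mathcal X$;

(b) $\Phi:\mathcal X\to\mathbb R$ is continuous and bounded below;

(c) for some $C_0>1$ and all small $t$, the function $\varphi(t)=-\log\gamma(B(0,t))$ satisfies
$$(1+C_0^{-1})\,\varphi(2t)\le\varphi(t)\le C_0\,\varphi(2t).\tag{1.2}$$

Condition (1.2) puts $\varphi$ between two negative powers of $t$, so $\mathcal X$ is infinite-dimensional. Since $\varphi$ is convex, (1.2) holds whenever $\varphi$ has the exact order of a negative power. This covers Brownian motion, the Brownian bridge and fractional Brownian motion, in the uniform and $L^2$ norms (Li and Shao (2001)).

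Let $H$ be the Cameron–Martin space of $\gamma$, with norm $|\cdot|$, and put
$$I(h)=\Phi(h)+\tfrac12|h|^2,\qquad I_*=\min_H I,\qquad M=\{h\in H:I(h)=I_*\}.$$
The points of $M$ are the small-ball modes of $\mu$, also called most probable paths or maximum a posteriori estimators (Dashti, Law, Stuart and Voss (2013); Lambley (2023)).

**DEFINITION 1.3.** Let $\rho(x)$ be the radius of the smallest closed ball centered at $x$ that contains $r$ of $X_1,\dots,X_n$. The estimator $\tilde\theta(n)$ minimizes $\rho$ over the observations. The estimator $\theta(n)$ minimizes $\rho$ over their convex hull.

In a Hilbert space the convex hull is no restriction, and on the line $\theta(n)$ is the midpoint of Venter's interval. In $\mathbb R^d$ the search can be confined to the observations without losing consistency (Abraham, Biau and Cadre (2003); Dasgupta and Kpotufe (2014)). Theorem 4.1, our main result, shows that under the Gaussian conditions this fails for every $r\sim n^\nu$, $0<\nu<1$. It gives the exact condition for consistency and describes the limit distributions. Theorem 5.1 shows that $\theta(n)$ is consistent for the same $r$.

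Earlier work on modes of random curves takes other routes. Gasser, Hall and Presnell (1998) use finite-dimensional approximations. Dabo-Niang, Ferraty and Vieu (2004) prove consistency of a kernel estimator under assumptions on a density and on concentration. Ciollaro, Genovese and Wang (2016) estimate modes of a kernel-smoothed version of $\mu$. Here the target is the mode of $\mu$ itself, and no compact set containing it is supplied.

Below, $c$ and $C$ denote positive constants that may change from line to line.

## 2. Consistency without conditions on the space

Split a sample of size $2n$ into halves. Let $N(t)$ be the largest number of points of the first half in an open ball of radius $t$. For $1\le i\le n$, let $c_i$ be the first point of a fixed dense sequence such that $B(c_i,i/n)$ contains $N(i/n)$ of them. Let $N'_{ij}$ be the number of points of the second half in $B(c_i,j/n)$. With $u_n=2(n\log n)^{1/2}$, put
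$$V_{ij}=\frac{N'_{ij}-u_n}{N(j/n)+u_n},\qquad 1\le i,j\le n .$$
Choose $(i,j)$ to maximize $V_{ij}-j/n$, and set $\theta^*(n)=c_i$ and $t^*(n)=j/n$.

**THEOREM 2.1.** *For every Borel probability measure $\mu$ on a separable metric space, with probability one,*
$$t^*(n)\to0\qquad\text{and}\qquad \mu\big(B(\theta^*(n),t^*(n))\big)\big/Q(t^*(n))\to1 .$$
*In particular, $\operatorname{dist}(\theta^*(n),M)\to0$ with probability one if $M$ is a separated modal set.*

**PROOF.** For each $j$ fix a nonrandom ball of radius $j/n$ and mass at least $Q(j/n)-1/n$. Apply Hoeffding's inequality to these balls and, conditionally on the first half, to each $N'_{ij}$. By the Borel–Cantelli lemma, almost surely for large $n$ and all $i,j$,
$$nQ(j/n)\le N(j/n)+u_n,\qquad N'_{ij}-u_n\le n\mu(B(c_i,j/n)).$$
Hence $V_{ij}\le\mu(B(c_i,j/n))/Q(j/n)\le1$. It therefore suffices to show that $\max(V_{ij}-j/n)\to1$.

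Almost surely both empirical measures converge to $\mu$ in the Prokhorov metric (Dudley (2002), Theorems 11.3.3 and 11.4.1). Let $t<1$ be a continuity point of the positive monotone function $Q$, and let $0<\eta<t/2$. Take $i=\lfloor n(t-\eta)\rfloor$ and $j=\lfloor nt\rfloor$. For large $n$, the ball $B(c_i,j/n)$ contains the $\eta/2$-neighborhood of $B(c_i,i/n)$. Prokhorov convergence then gives
$$N'_{ij}/n\ge N(i/n)/n-o(1)\ge Q(t-2\eta)-o(1),\qquad N(j/n)/n\le Q(t+\eta)+o(1).$$
So the lower limit of the maximum is at least $Q(t-2\eta)/Q(t+\eta)-t$. Let $\eta\to0$ and then $t\to0$. ∎

In classification, the analogous universal theorem for separable metric spaces is due to Hanneke, Kontorovich, Sabato and Weiss (2021).

## 3. Gaussian reference measures

From now on $\mu$ satisfies the Gaussian conditions. Put
$$Z_t(x)=-\log\gamma(B(x,t)),\qquad K_a=\{h\in H:|h|\le a\},\qquad U_\delta=\{x:\|x\|\le\delta\}.$$
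The sets $K_a$ are compact, $H$ is dense, and $\gamma(H)=0$. Consequently $I$ has compact sublevel sets. For $\ell\in\mathcal X^*$ let $h_\ell\in H$ represent $\ell$ on $H$; these vectors are dense in $H$.

We use the following facts. The first three can be found in Bogachev (1998).

**(G1)** The measure $\gamma$ is log-concave, and $\gamma(A+x)\le\gamma(A)$ for symmetric convex $A$. Hence spheres are null sets, and $Z_t(x)$ is continuous, jointly convex in $(t,x)$, even in $x$, and at least $\varphi(t)$.

**(G2)** (Cameron–Martin.) For $h\in H$,
$$\gamma(A+h)=\int_A\exp(-\hat h-\tfrac12|h|^2)\,d\gamma ,$$
where $\hat h$ is an odd $N(0,|h|^2)$ variable, equal to $\ell$ if $h=h_\ell$. For symmetric $A$ it follows that $\gamma(A+h)\ge e^{-|h|^2/2}\gamma(A)$.

**(G3)** (Borell's inequality.) If $a=(2\varphi(\delta))^{1/2}+w$ with $w\ge0$, then $\gamma(K_a+U_\delta)\ge1-e^{-w^2/2}$.

**(G4)** (Royen (2014).) For closed symmetric convex sets, $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$. The finite-dimensional theorem extends to $\mathcal X$ because such sets are countable intersections of symmetric slabs.

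**(G5)** (Cordero-Erausquelin, Fradelizi and Maurey (2004).) Let $\gamma^N$ be standard Gaussian measure on $\mathbb R^N$, let $A$ be symmetric and convex, and let $P$ be an orthogonal projection. Then $u\mapsto\log\gamma^N(e^{uP}A)$ is concave. This is a case of their strong B-inequality.

**(G6)** The set $K_a$ is covered by at most $\exp(a^2/2+\varphi(\delta/2))$ balls of radius $\delta$. This is the packing argument of Kuelbs and Li (1993): apply (G2) to disjoint balls of radius $\delta/2$ centered in $K_a$. For fixed $\delta$ and $a\to\infty$, only $\exp(o(a^2))$ balls are needed. To see this, cover $K_{a^{1-\epsilon}}$ at radius $\delta a^{-\epsilon}$ with $\epsilon$ small, use $\varphi(t)\le t^{-C}$, and dilate.

The next lemma is a form of a known inequality; compare Lambley (2023), Proposition 3.1.

**LEMMA 3.1.** *For a closed ball $U$ put $j(U)=\min\{|h|^2/2:h\in U\cap H\}$. There is $h_U\in H$ such that $Z_t(x)\ge j(U)+Z_t(x-h_U)$ whenever $B(x,t)\subset U$.*

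**PROOF.** If $j(U)=0$, take $h_U=0$. Otherwise let $a^2=2j(U)$. Then $K_a$ misses the interior of $U$, so some nonzero $\ell$ satisfies $\ell\ge\sup_{K_a}\ell=a|h_\ell|$ on $U$. Scale $\ell$ so that $|h_\ell|=a$. Then $\ell\ge0$ on $U-h_\ell$, and (G2) gives the claim with $h_U=h_\ell$. ∎

Define $a_0$ by $a_0^2/2=I_*-\inf\Phi+1$, and let
$$\omega(t)=\sup\{|\Phi(x)-\Phi(h)|:h\in K_{a_0},\ \|x-h\|\le t\}.$$
By compactness, $\omega(t)\to0$ as $t\to0$.

**LEMMA 3.2.** *If $\theta\in M$, then $\mu(B(\theta,t))\ge\exp(-\varphi(t)-I_*-\omega(t))$. If $\mu(B(x,t))\ge\exp(-\varphi(t)-I_*-u)$ with $u\le1$, then some $h$ with $\|h-x\|\le t$ has $I(h)\le I_*+u+\omega(2t)$.*

**PROOF.** The first claim follows from (G2). For the second, let $h$ minimize $|h|$ over the closure of $B(x,t)$. Lemma 3.1 and (G1) give
$$\tfrac12|h|^2+\inf_{B(x,t)}\Phi\le I_*+u .$$
Thus $h\in K_{a_0}$, and the infimum is at least $\Phi(h)-\omega(2t)$. ∎

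In particular, $M$ is a separated modal set.

## 4. Balls centered at the observations

For $\beta\ge1$ let $\gamma_\beta$ be the image of $\gamma$ under $x\mapsto\beta^{-1/2}x$. The *tempered distribution* $\mu_\beta$ is the probability measure proportional to $e^{-\beta\Phi}\gamma_\beta$. It is the analogue of raising a density to the power $\beta$.

**THEOREM 4.1.** *Let $\mu$ satisfy the Gaussian conditions and let $r$ satisfy* (1.1).

(1) *If $\log r/\log n\to1$, then $\operatorname{dist}(\tilde\theta(n),M)\to0$ in probability.*

(2) *If $\limsup\log r/\log n<1$, then every subsequence has a further subsequence along which $\tilde\theta(n)$ converges in distribution to $\mu_\beta$ for some $\beta\in[1,\infty)$.*

*Moreover, $\operatorname{dist}(\tilde\theta(n),M)\to0$ in probability only if $\log r/\log n\to1$.*

**PROOF.** The argument for (2) applies along any subsequence on which its hypothesis holds. Since $M$ is closed and $\mu_\beta(M)=0$, the last assertion will follow.

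Put $z_n=\log(n/r)$, $\delta_n=(r^{-1}\log n)^{1/4}$, and
$$A(t,v)=\{x:\mu(B(x,t))\ge e^{-z_n-v}\}.$$
Given $X_i$, the number of other observations in $B(X_i,t)$ is binomial, and $r\delta_n^2/\log n\to\infty$. Chernoff's bounds therefore show that, for any nonrandom $t=t_n$, with probability tending to one,
$$X_i\in A(t,-\delta_n)\ \Longrightarrow\ \rho(X_i)<t\ \Longrightarrow\ X_i\in A(t,\delta_n)\qquad\text{for all }i\le n.\tag{4.1}$$

We shall compare these sets with the closed symmetric convex sets
$$T(t,y)=\{x:Z_t(x)\le y\},\qquad G(t,y)=\gamma(T(t,y)).$$
By (G1), $G$ is jointly log-concave. The proof turns on the slope of $\log G$ in $y$ where $G$ is of order $1/n$. In case (1) the slope diverges. In case (2) it stays bounded, and its limit is $\beta-1$. The bound comes from the following inequality. (Latała and Oleszkiewicz (2005) used (G5) for a different small-ball estimate.)

**LEMMA 4.1.** *For $t>0$ and every positive integer $k$,*
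$$\int e^{-k(Z_t-\varphi(t))}\,d\gamma\le(1+k)^{-(\varphi(t)-\varphi(2t))/\log4}.$$

**PROOF.** If $\Gamma_0,\dots,\Gamma_k$ are independent with law $\gamma$, then
$$\int e^{-kZ_t}d\gamma=\Pr[\|\Gamma_i-\Gamma_0\|<t,\ 1\le i\le k].$$
Truncate the expansions of the $\Gamma_i$ in an orthonormal basis of $H$. The expansions converge almost surely and spheres are null. So it suffices to treat standard Gaussian vectors in $\mathbb R^N$, with an open symmetric convex set $S$ in place of the ball.

Let $P$ project $(\mathbb R^N)^k$ orthogonally onto its diagonal, and let $f(u)=\log\gamma^{kN}(e^{uP}S^k)$. The vector $(\Gamma_i-\Gamma_0)_{i\le k}$ has covariance $\mathrm{Id}+kP$. The probability above is thus $\exp f(-\frac12\log(1+k))$.

Let $Y_1,\dots,Y_k$ be independent with law $\gamma^N(\cdot\mid S)$. They are centered, so differentiation under the integral gives
$$f'(0)=N-k^{-1}E|Y_1+\dots+Y_k|^2=N-E|Y_1|^2=\frac{d}{du}\log\gamma^N(e^uS)\Big|_{u=0}.$$
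By (G5), the last derivative is at least $\log\{\gamma^N(2S)/\gamma^N(S)\}/\log2$. By (G5) again, $f(-u)\le f(0)-uf'(0)$. Take $u=\frac12\log(1+k)$. ∎

For small $t$, Markov's inequality and (1.2) now give
$$G(t,y)\le e^{k(y-\varphi(t))}(1+k)^{-c\varphi(t)},\qquad k=1,2,\dots\tag{4.2}$$
In the other direction, let $\|x\|<\eta t$ with $\eta\le\frac12$. By convexity, $Z_t(x)\le\varphi((1-\eta)t)\le(1+2C_0\eta)\varphi(t)$. Hence
$$G\big(t,(1+2C_0\eta)\varphi(t)\big)\ge e^{-\varphi(\eta t)}\ge e^{-C_\eta\varphi(t)},\tag{4.3}$$
where $C_\eta$ does not depend on $t$ and $C_{1/2}=C_0$.

**LEMMA 4.2.** *Let $\lambda>0$, $y_n\to\infty$ and $y_n\le\log n+O(1)$. For large $n$ there is $t_n$ with $nG(t_n,y_n)=\lambda$, and $t_n\to0$. Put*
$$\psi_n(v)=\log G(t_n,y_n+v)-\log G(t_n,y_n).$$

(a) *If $y_n=o(\log n)$, then $\psi_n(-v)\to-\infty$ for each $v>0$.*

(b) *If $\liminf y_n/\log n>0$, there is $C$ such that, for every $V$, $\psi_n$ is $C$-Lipschitz on $[-V,\infty)$ for large $n$.*

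**PROOF.** The function $G(\cdot,y_n)$ is positive and log-concave, hence continuous, on the half-line where $\varphi(t)<y_n$. It tends to one at infinity. It tends to zero at the left endpoint, since $k$ is arbitrary in (4.2). So $t_n$ exists. Also $t_n\to0$, because $G(t,y_n)\to1$ for fixed $t$. Write $\varphi=\varphi(t_n)\le y_n$.

(a) Inequality (4.3) with $\eta=\frac12$ gives $\psi_n(C_0y_n)\ge\log(n/\lambda)-C_0y_n$. By concavity,
$$-\psi_n(-v)/v\ge\psi_n(C_0y_n)/(C_0y_n)\to\infty .$$

(b) Either $y_n\le(1+C_0)\varphi$, or (4.3) gives $\lambda/n\ge e^{-C_0\varphi}$. In both cases $\varphi$ has exact order $\log n$. Fix $k$ so large that $(1+k)^{-c\varphi}\le n^{-2}$. Then (4.2) gives $y_n\ge(1+3c_1)\varphi$ for some small $c_1>0$.

By (4.3), $\log G(t_n,(1+c_1)\varphi)\ge-C\varphi$. The function $\log G(t_n,\cdot)$ is concave, nondecreasing and nonpositive. Its slope beyond $(1+2c_1)\varphi$ is therefore at most $C/c_1$. Finally, $c_1\varphi\to\infty$. ∎

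*Proof of part* (1). Fix $\delta_0>0$ and let $F=\{x:\operatorname{dist}(x,M)\ge\delta_0\}$. There are $\eta,\delta>0$ such that
$$j(U)+\inf_U\Phi\ge I_*+4\eta\quad\text{for every closed ball $U$ of radius $3\delta$ meeting $F$.}\tag{4.4}$$
Otherwise compactness of the sets $K_a$ would produce a minimizer of $I$ in $F$.

Fix $\lambda$, and take $t=t_n$ from Lemma 4.2 with $y_n=z_n-I_*-\eta$. We show that some observation probably has $\rho<t$, while no observation in $F$ does.

Choose $\ell$ with $I(h_\ell)<I_*+\eta/2$, and then $\epsilon>0$ such that
$$\Phi(h_\ell+x)+\ell(x)+\tfrac12|h_\ell|^2\le I_*+\eta/2\qquad\text{for }x\in U_{2\epsilon}.$$
By (G2), $\mu(h_\ell+S)\ge e^{-I_*-\eta/2}\gamma(S)$ for $S\subset U_{2\epsilon}$. For large $n$ it follows that the set $h_\ell+(T(t,y_n)\cap U_\epsilon)$ is contained in $A(t,-\eta/2)$. By the same inequality and (G4), this set has $\mu$-measure at least $c\lambda/n$, with $c$ independent of $\lambda$. Thus (4.1) gives
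$$\limsup\Pr[\rho(\tilde\theta(n))\ge t]\le e^{-c\lambda}.\tag{4.5}$$

Now let $A=A(t,\eta)$ and $\Lambda=-\psi_n(-2\eta)$. By Lemma 4.2(a), $\Lambda\to\infty$. Let $U'\subset U$ be concentric closed balls of radii $2\delta$ and $3\delta$. If $x\in A\cap F\cap U'$ and $t<\delta$, Lemma 3.1 and (4.4) give
$$z_n+\eta\ge I_*+4\eta+Z_t(x-h_U).$$
That is, $x\in h_U+T(t,y_n-2\eta)$. By (G1),
$$n\gamma(A\cap F\cap U')\le\lambda e^{-\Lambda}.\tag{4.6}$$
If $\Lambda=\infty$, a countable cover shows that $\gamma(A\cap F)=0$.

Suppose $\Lambda<\infty$, and put $V=I_*+2\eta-\inf\Phi$. Then $A\subset T(t,y_n+V)$, and concavity gives $\psi_n(V)\le V\Lambda/(2\eta)$. Let
$$a=(2\varphi(\delta))^{1/2}+\{(2+V/\eta)\Lambda\}^{1/2}.$$
By (G4) and (G3),
$$n\gamma\big(T(t,y_n+V)\setminus(K_a+U_\delta)\big)\le\lambda e^{\psi_n(V)}\{1-\gamma(K_a+U_\delta)\}\le\lambda e^{-\Lambda}.$$
By (G6), $K_a+U_\delta$ is covered by $e^{o(\Lambda)}$ balls $U'$. Together with (4.6), this gives $n\gamma(A\cap F)\to0$, and hence $n\mu(A\cap F)\to0$.

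With (4.1) and (4.5) we obtain $\limsup\Pr[\tilde\theta(n)\in F]\le e^{-c\lambda}$. Let $\lambda\to\infty$.

*Proof of part* (2). Take $y_n=z_n$ in Lemma 4.2, and write $t_n(\lambda)$ for the resulting radius. Pass to a subsequence along which, for every rational $\lambda>0$, $\psi_n$ converges locally uniformly to a finite concave function $\psi$. For the moment fix $\lambda$, and abbreviate $t=t_n(\lambda)$ and $T(v)=T(t,z_n+v)$.

**LEMMA 4.3.** *There is $b\ge0$ such that $\psi(v)=bv$. With $\beta=1+b$, the measure $n\gamma(\cdot\cap T(v))$ converges weakly to $\lambda e^{bv}\gamma_\beta$ for every $v$.*

**PROOF.** Choose $\ell_1,\dots,\ell_{2m}$ such that the $h_{\ell_j}$ are orthonormal. Put
$$u=(\ell_j(x))_{j\le2m},\qquad x^\circ=x-\sum_j u_jh_{\ell_j}.$$
Under $\gamma$, the vector $u$ is standard normal and independent of $x^\circ$. Since $\ell_j(x^\circ)=0$, (G2) gives
$$\big|Z_t(x)-Z_t(x^\circ)-\tfrac12|u|^2\big|\le Ct|u|,\tag{4.7}$$
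where $C$ depends only on the $\ell_j$.

Let $\hat T(v)=\{x:Z_t(x^\circ)+\frac12|u|^2\le z_n+v\}$, a closed symmetric convex set. On $\{|u|\le R\}$, both $T(v)$ and $\hat T(v)$ lie between $T(v-CtR)$ and $T(v+CtR)$, whose measures differ by $o(1/n)$. By (G4), the part of either set in $\{|u|>R\}$ has measure at most $\gamma(|u|>R)/\gamma(|u|\le R)$ times that of its remaining part. Letting $R\to\infty$, we get
$$n\gamma\big(T(v)\,\triangle\,\hat T(v)\big)\to0.\tag{4.8}$$

Put $f_n(v)=(n/\lambda)e^v\gamma\{Z_t(x^\circ)\le z_n+v\}$. Since $|u|^2/2$ has the gamma distribution with shape $m$,
$$\int_0^\infty f_n(v-w)\frac{w^{m-1}}{(m-1)!}\,dw=\frac n\lambda e^v\gamma(\hat T(v))\longrightarrow e^{v+\psi(v)}.\tag{4.9}$$
The left side is an $m$-fold indefinite integral of a nonnegative function. As $m$ is arbitrary, $e^{v+\psi(v)}$ has nonnegative forward differences of every order. By Bernstein's theorem (Widder (1941), Chapter IV), it is a positive mixture of exponentials on each left half-line, and so is log-convex. Thus $\psi$ is both convex and concave. It is nondecreasing and vanishes at zero, so $\psi(v)=bv$ with $b\ge0$.

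Now take $m=1$. Since $f_n$ is monotone, (4.9) implies $f_n(v)\to\beta e^{\beta v}$. Under the measure $(n/\lambda)\gamma(\cdot\cap\hat T(v))$, the density of $u$ is
$$(2\pi)^{-1}e^{-v}f_n(v-\tfrac12|u|^2)\longrightarrow e^{bv}\frac{\beta}{2\pi}e^{-\beta|u|^2/2}.$$
The total masses converge too. Scheffé's lemma and (4.8) give the asserted limit for the distribution of $\ell_1$, which up to scale is an arbitrary nonzero functional.

Finally, $\gamma(K\mid T(v))\ge\gamma(K)$ for compact symmetric convex $K$, by (G4). So the measures are tight, and they converge weakly. ∎

The slope $b$ does not depend on $\lambda$. Indeed, if $\lambda<\lambda'$, then $t_n(\lambda)<t_n(\lambda')$. Hence $\lambda e^{bv}\le\lambda'e^{b'v}$ for all real $v$, which forces $b=b'$.

We next bring in $\Phi$. For a constant $s$ let $S_n(s)=\{Z_t+\Phi\le z_n+s\}$. Divide the range of $\Phi$ into short intervals whose endpoints are not atoms of $\Phi$ under $\gamma_\beta$. Where $w\le\Phi<w+\epsilon$, the set $S_n(s)$ lies between $T(s-w-\epsilon)$ and $T(s-w)$. The region $\Phi>R$ contributes $O(e^{-R})$ to $n\mu(S_n(s))$. Lemma 4.3 therefore gives
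$$n\mu(\cdot\cap S_n(s))\Longrightarrow\lambda e^{bs}e^{-\beta\Phi}\gamma_\beta .$$

Uniformly on compact sets, $-\log\mu(B(x,t))=Z_t(x)+\Phi(x)+o(1)$. So on a compact set, and for any $s>0$, the sets $A(t,\pm\delta_n)$ eventually lie between $S_n(-s)$ and $S_n(s)$. They are also contained in $T(1-\inf\Phi)$, which supplies tightness. With $c_\beta=\int e^{-\beta\Phi}d\gamma_\beta$, we conclude that for both signs
$$n\mu\big(\cdot\cap A(t_n(\lambda),\pm\delta_n)\big)\Longrightarrow\lambda c_\beta\,\mu_\beta.\tag{4.10}$$

Fix an integer $J$. Put $A_0=\emptyset$ and $A_j=A(t_n(j/J),\delta_n)$ for $1\le j\le J^2$. By (4.1) and (4.10), with probability tending to one, $\rho(X_i)<t_n(j/J)$ holds exactly when $X_i\in A_j$, for all $i$ and $j$.

The counts in the shells $A_j\setminus A_{j-1}$ converge to independent Poisson variables with mean $c_\beta/J$. Consider the event that some shell is occupied and that the first occupied shell holds a single observation. Its limiting probability tends to one as $J\to\infty$. On this event, apart from a set of vanishing probability, the single observation is $\tilde\theta(n)$.

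Given the counts, that observation has law $\mu(\cdot\mid A_j\setminus A_{j-1})$, which converges weakly to $\mu_\beta$ by (4.10). Letting $J\to\infty$ completes the proof of Theorem 4.1. ∎

In a Hilbert space with a regularly varying spectrum, $\beta$ can be computed.

**THEOREM 4.2.** *Let $\mathcal X$ be a Hilbert space, and assume* (a) *and* (b) *of Definition* 1.2. *Let $\alpha_j$ be the covariance eigenvalues of $\gamma$, and suppose that $L(s)=\sum_j\log(1+s\alpha_j)$ is regularly varying at infinity with index $p\in(0,1)$. Then* (1.2) *holds. If $r$ satisfies* (1.1) *and $\log r/\log n\to\nu<1$, then $\tilde\theta(n)$ converges in distribution to $\mu_{1+b}$, where $b$ is the unique positive root of*
$$\frac{g(b)}{g'(b)}-b=\frac1{1-\nu},\qquad g(b)=b\left(1+\frac{(1+b)^p-1}{b}\right)^{1/(1-p)}.\tag{4.11}$$

**PROOF.** We first show that, for each $b>0$,
$$-\log\int e^{-bZ_t}d\gamma\sim g(b)\varphi(t)\qquad(t\to0).\tag{4.12}$$
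Put $\beta=1+b$ and $\kappa=1+(\beta^p-1)/b$. Define $s_0$ by $L'(s_0)=t^2$, and let $L_0=L(s_0)$. The monotone density theorem gives $sL'(s)\sim pL(s)$, so $s_0t^2\sim pL_0$. Take $s=\sigma s_0$ with $\sigma>0$ fixed.

In the eigenbasis,
$$q(x):=-\log\int e^{-s\|y-x\|^2/2}d\gamma(y)=\tfrac12L(s)+\tfrac12\sum_j\frac{sx_j^2}{1+s\alpha_j}.$$
Consequently
$$-\log\int e^{-bq}d\gamma=\tfrac12\{bL(s)+L(\beta s)-L(s)\}\sim\tfrac12b\kappa\sigma^pL_0 .$$
Let $P_x$ be the probability measure proportional to $e^{-s\|y-x\|^2/2}d\gamma(y)$. Then
$$e^{-Z_t(x)}=e^{-q(x)}\int_{B(x,t)}e^{s\|y-x\|^2/2}dP_x(y).\tag{4.13}$$
Hence $Z_t\ge q-st^2/2$, and the left side of (4.12) is at least $\frac12b(\kappa\sigma^p-p\sigma+o(1))L_0$.

For the reverse bound, draw $X$ from the law proportional to $e^{-bq}\gamma$, and then $Y$ from $P_X$. The coordinates of $Y-X$ are independent centered normal variables with variances
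$$\frac{\alpha_j}{1+s\alpha_j}+\frac{\alpha_j}{(1+s\alpha_j)(1+\beta s\alpha_j)}\le\frac2s .$$
These variances sum to $L'(s)+\{\beta L'(\beta s)-L'(s)\}/b\sim\kappa\sigma^{p-1}t^2$. Since $st^2\to\infty$, Chebyshev's inequality gives $\|Y-X\|^2/t^2\to\kappa\sigma^{p-1}$ in probability.

This limit is less than one if $\sigma>\sigma_*:=\kappa^{1/(1-p)}$. In that case (4.13) gives
$$Z_t(X)\le q(X)-\tfrac12(p\kappa\sigma^p-o(1))L_0$$
with probability tending to one. So the left side of (4.12) is at most $\frac12b((1-p)\kappa\sigma^p+o(1))L_0$.

As $\sigma\downarrow\sigma_*$, the coefficients of $L_0$ in the two bounds both tend to $\frac12(1-p)g(b)$. The same argument with $X=0$ and $\kappa=1$ gives $\varphi(t)\sim\frac12(1-p)L_0$. This proves (4.12). It also shows that $\varphi$ is regularly varying with index $-2p/(1-p)$, which gives (1.2).

By (4.12), $g$ is concave. It is also analytic and not affine, so $g'$ is strictly decreasing. The Gärtner–Ellis theorem (Dembo and Zeitouni (1998), Section 2.3) now yields
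$$\varphi(t)^{-1}\log G\big(t,\varphi(t)g'(b)\big)\to bg'(b)-g(b),\qquad b>0.\tag{4.14}$$

The function $R(b)=g(b)/g'(b)-b$ has derivative $-gg''/(g')^2$. From the formula for $g$, $R(0+)=0$ and $R(b)\sim b^p$ at infinity. So $R$ is strictly increasing and (4.11) has a unique root $b_\nu$.

Let $t_n$ be as in part (2) of the preceding proof. The ratio $-y^{-1}\log G(t_n,y)$ decreases in $y$. It tends to $1/(1-\nu)$ at $y=z_n$, and to $R(b)$ at $y=\varphi(t_n)g'(b)$. Therefore $z_n/\varphi(t_n)\to g'(b_\nu)$.

As a function of $g'(b)$, the limit in (4.14) is differentiable with slope $b$. Comparing chords of the concave function $\log G(t_n,\cdot)$ on either side of $z_n$ gives $\psi_n(1)\to b_\nu$. Thus every subsequential limit in Theorem 4.1 has $\beta=1+b_\nu$. ∎

**COROLLARY 4.1.** *Let the observations be independent copies of standard Brownian motion $W$ in $L^2[0,1]$, and let $r\sim n^{1/2}$. The mode is the zero function, but $\tilde\theta(n)$ converges in distribution to $(2^{1/3}-1)W$.*

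**PROOF.** Here $L(s)=\log\cosh s^{1/2}$, so $p=\frac12$. With $w=(1+b)^{1/2}$ we have $g=(w-1)(w+2)^2/(w+1)$, and (4.11) becomes
$$\frac{(w^2-1)(w-1)}{w^2+w+1}=2 .$$
Equivalently $2w^3=(w+1)^3$, so $w^{-1}=2^{1/3}-1$. ∎

**REMARK.** The failure does not come from noise in the counts, which by (4.1) are accurate. Informally, the roughness of a center costs an amount of order $\log n$ in $Z_t$, while a poor location costs only a bounded amount. The winning observation is selected largely for its smoothness, and this leaves only finite pressure on its location.

## 5. Rates of convergence

We now let the center range over the convex hull. Fix $\gamma$, $0<s\le1$, $k\ge s$ and $D>0$. Let $\mathcal F$ consist of the laws $e^{-\Phi}\gamma$ such that, for some $\theta\in H$ and all $x,y\in\mathcal X$, $h\in H$,
$$|\Phi(x)|\le D,\qquad|\Phi(x)-\Phi(y)|\le D\|x-y\|^s,\qquad I(h)-I(\theta)\ge D^{-1}\min(\|h-\theta\|,1)^k .$$
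The exponent $k$ plays the role it has in Theorem 3.1 of Sager (1975). Define $\varepsilon_n$ by $\varphi(\varepsilon_n)=\log n$.

**THEOREM 5.1.** *Assume the Gaussian conditions.*

(1) *If $r/n\to0$ and $\log r/\log\log n\to\infty$, then $\operatorname{dist}(\theta(n),M)\to0$ with probability one.*

(2) *If $r\sim n^\nu$ with $0<\nu<1$, then for some $C$,*
$$\sup_{\mathcal F}\Pr[\|\theta(n)-\theta\|>C\varepsilon_n^{s/k}]=O(n^{-2}).$$

(3) *If $D$ is large enough, there is $c>0$ such that every sequence of estimators $\hat\theta_n$ satisfies*
$$\liminf_n\ \sup_{\mathcal F}\Pr[\|\hat\theta_n-\theta\|\ge c\varepsilon_n^{s/k}]\ge\tfrac12 .$$

**PROOF.** Fix $\theta\in M$ and $m>0$, and put $\delta=(\log n)^{-m}$. Define $\varepsilon$, $t$ and $\eta$ by
$$\varphi(\varepsilon)=z_n-I_*-1,\qquad\varphi(t)=z_n-I_*-\omega(\varepsilon)-\delta,\qquad\eta=\delta t/(\log n)^2 .$$
For large $n$ we have $t\le\varepsilon$, and $\varepsilon\to0$. By (1.2), $1/\eta$ and $\varphi(\eta/2)$ are bounded by powers of $\log n$. By convexity and (1.2),
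$$\varphi(t)-\varphi(t+4\eta)\le8C_0\eta\varphi(t)/t\le\delta.\tag{5.1}$$

We first show that the convex hull comes close to $\theta$. Choose $R$ so that the symmetric set
$$S=\{w:|\hat\theta(w)|\le R,\ \Phi(\theta+w)\le R,\ \Phi(\theta-w)\le R\}$$
has $\gamma(S)\ge\frac12$, where $\hat\theta$ is the variable in (G2). By (G2), $\mu\ge c\,\gamma((\cdot-\theta)\cap S)$ for some $c\in(0,1)$.

We may therefore generate the sample so that $X_i=\theta+\Gamma_i$ whenever $\xi_i=1$. Here the $\Gamma_i$ are independent with law $\gamma$, and $\xi_i$ is $1_S(\Gamma_i)$ times an independent Bernoulli$(c)$ variable. By symmetry $(2\xi_i-1)\Gamma_i$ also has law $\gamma$, so
$$E\Big\|\sum\xi_i\Gamma_i\Big\|^8\le E\Big\|\sum\Gamma_i\Big\|^8=Cn^4 .$$
Thus, except with probability $O(n^{-2})$, the average of the observations with $\xi_i=1$ is within $Cn^{-1/4}\le\eta$ of $\theta$.

By Lemma 3.2, $\mu(B(\theta,t))\ge e^\delta r/n$. This ball contains $r$ observations except with probability $e^{-c\delta^2r}$. On these two events, $\rho(\theta(n))\le t+\eta$.

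Next put $a=(2\varphi(\eta))^{1/2}+3(\log n)^{1/2}$. By (G3), except with probability $O(n^{-2})$, the sample and its convex hull lie in $K_a+U_\eta$. By (G6), this set is covered by at most $\exp\{(\log n)^C\}$ nonrandom balls $B(x,2\eta)$.

Now $\delta^2r$ eventually exceeds every power of $\log n$. By Chernoff's bound, except with probability $O(n^{-2})$, each enlarged ball $B(x,t+4\eta)$ that contains $r$ observations has mass at least $e^{-\delta}r/n$. Apply this to a center $x$ within $2\eta$ of $\theta(n)$. By (5.1) and Lemma 3.2, there is $h\in H$ with
$$\|h-\theta(n)\|\le2\varepsilon,\qquad I(h)\le I_*+2\omega(3\varepsilon)+3\delta.\tag{5.2}$$
Part (1) follows from the Borel–Cantelli lemma and the compactness of the sublevel sets of $I$.

On $\mathcal F$ we have $|I_*|\le D$, $|\theta|^2\le4D$ and $\omega(t)\le Dt^s$, so all these bounds are uniform. If $r\sim n^\nu$, then $\varepsilon$ has the order of $\varepsilon_n$ by (1.2). Choose $m$ so that $\delta\le\varepsilon^s$ for large $n$. Then (5.2) gives part (2).

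For part (3), choose $\ell$ with $|h_\ell|=1$, and let $f(x)=\min(\|x\|,1)^k$. This function is $s$-Hölder with constant $k+1$. Define $\tau$ by $\varphi(\tau)=2\log n$, and let $\theta_1$ be a multiple of $h_\ell$ with $f(\theta_1)=\tau^s$. Up to bounded normalizing constants, put
$$\Phi_0(x)=f(x)-\tfrac12\min(\ell(x)^2,1),\qquad\Phi_1(x)=\Phi_0(x)-(k+2)(\tau^s-\|x-\theta_1\|^s)_+ .$$

The functional $I_0$ belonging to $\Phi_0$ is at least $f$, with equality at small multiples of $h_\ell$. Writing $d=\|h-\theta_1\|$, we get
$$I_1(h)-I_1(\theta_1)\ge f(h)-f(\theta_1)+(k+2)\min(d,\tau)^s .$$
If $d<\tau$, this is at least $d^s\ge d^k$. Otherwise it is at least $f(h)+f(\theta_1)\ge2^{-k}\min(d,1)^k$.

So for large $D$ both laws belong to $\mathcal F$, with modes $0$ and $\theta_1$. The modes are $\tau^{s/k}$ apart, and $\tau$ has the order of $\varepsilon_n$. By (G1), the two laws differ in total variation by at most $C\gamma(B(\theta_1,\tau))\le Cn^{-2}$. Their $n$-fold products therefore differ by $o(1)$, which proves (3). ∎

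**REMARK.** For Brownian reference measure, in the uniform or $L^2$ norm, the minimax rate is $(\log n)^{-s/(2k)}$. Part (1) asks for more growth of $r$ than (1.1) does. Whether (1.1) alone makes $\theta(n)$ consistent under the Gaussian conditions is not settled here.
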